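# A short proof of the weak sharp minima characterizations for convex infinite optimization problems with complete or proximinal solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Meng, Peng, Hu and Yao characterized global, local and bounded weak sharp minima of convex infinite optimization problems by inclusions between normal cones and $\varepsilon$-subdifferentials. We give a short proof of these characterizations, under their qualification conditions, when the solution set is complete or proximinal. This includes the Banach space case. The proof rests on one inequality for affine minorants and one application of Ekeland's principle, and it loses nothing in the local modulus. The original statements impose no condition on the solution set in their first part, and we show by an example that this part is false in general normed spaces. We also restore a normal cone term missing from one group of inclusions.

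**Key words.** weak sharp minima, convex infinite optimization, supremum function, $\varepsilon$-subdifferential, supportless convex set

**AMS subject classifications.** 49J52, 46N10, 90C34

## 1. Introduction

Let $X$ be a real normed space and $Y$ a nonempty set. Given a closed convex set $\Omega\subseteq X$ and proper, lower semicontinuous (lsc), convex functions $f,\phi_y:X\to\mathbb R\cup\{+\infty\}$, $y\in Y$, we study the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega,\quad \phi_y(x)\le0\ \ \forall y\in Y.\tag{1.1}$$

We assume that its optimal value $\lambda$ is finite and that its solution set $S$, which is closed and convex, is nonempty. Put

$$\Phi:=\sup_{y\in Y}\phi_y,\qquad \Phi_+:=\max\{\Phi,0\},\qquad \hat f:=f+\Phi_++\mathrm d_\Omega,\qquad D:=\operatorname{dom}f\cap\operatorname{dom}\Phi .$$

Then $\hat f=\lambda$ on $S$. The problem has global weak sharp minima with modulus $\alpha>0$ if

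$$\alpha\,\mathrm d_S(x)\le\hat f(x)-\lambda\quad\text{for each }x\in X.\tag{1.2}$$

Zheng and Yang [20, Theorem 3.4] found a dual characterization of (1.2) when $X$ is a Banach space, $Y$ is a compact metric space, and the constraints are real-valued and suitably continuous. Li, Meng, Peng, Hu and Yao [11] dispensed with the topology on $Y$ and also treated local and bounded weak sharp minima. Their main results are [11, Theorems 4.8–4.10]. The central assertion is that, in any normed space, if $\operatorname{ri}D\ne\emptyset$, then (1.2) is equivalent to

$$\alpha\mathbb B^*\cap \mathrm N_S(z)\subseteq\bigcap_{\varepsilon>0}E(\varepsilon,z)+\mathrm N_\Omega(z)\cap\mathbb B^*\quad\text{for each }z\in S,\tag{1.3}$$

where $E(\varepsilon,z)$ is the set of approximate subgradients defined in (4.1). This assertion cannot be proved in the generality stated. We prove the following.

**Theorem 1.1.** *Suppose that $\operatorname{ri}D\neq\emptyset$. Then (1.2) implies (1.3). The converse holds if $S$ is complete or proximinal, and in particular if $X$ is a Banach space. The converse fails for a problem with one continuous, real-valued constraint in an incomplete inner product space.*

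Theorem 4.3 gives the full result, with all the global, local and bounded characterizations of [11, Theorems 4.8–4.10]. Apart from misplaced brackets, it makes two corrections to the printed statements.

- Part (I) of each theorem needs a condition on $S$ (Example 4.5). Parts (II) and (III) already assume enough. For the global statement, Remark 4.6 identifies exactly the sets $S$ for which it is valid.
- The inclusions [11, (4.31)–(4.34)] and their bounded variant need the additional term $\mathrm N_{\operatorname{dom}\Phi}(z)$ (Remark 4.4).

The proof in [11] has an analytic half and a geometric half. The first combines the supremum formula of Hantoute, López and Zălinescu [8] with a sum rule for $\varepsilon$-subdifferentials. The second uses theorems of Burke and Deng [2], a formula for the distance through tangent cones, and a truncation that halves the local modulus. We use none of these. The supremum and the sum are handled together by the single inequality (4.3). All the geometric characterizations then follow from Proposition 3.2, because each lies between the same two inclusions.

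The subdifferential formula itself is not new. It is [11, Proposition 4.4], deduced there from [8]. Other treatments of the supremum formula appear in [9, 12, 13, 16], and a recent development built on it in [3]. The idea of linearizing the data is already used by Hantoute and López [7]. The simplification here is to linearize $f$ and $\phi_y$ simultaneously and to estimate along a segment, which avoids conjugates, finite-dimensional reductions and $\varepsilon$-calculus. Our use of Ekeland's principle is the familiar approximate projection argument (cf. [15]), and sufficiency for complete $S$ is credited in [11] to Zheng and Ng [19, Proposition 4.2]. Convex sets without support points go back to Klee [10]; see also [1, 6]. The one in Example 4.5 is a sublevel set of a variant of a function of Wachsmuth [17].

Section 2 lists the standard facts that we use. Section 3 treats a single convex function. Section 4 computes $\partial\hat f$, proves the main theorem and gives the counterexample.

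## 2. Notation and preliminary results

We write $\mathbb B(x,r)$ for the closed ball, with $\mathbb B(x,+\infty)=X$, and $\mathbb B,\mathbb B^*$ for the closed unit balls of $X,X^*$. The symbols $\operatorname{cl}$, $\operatorname{cl}^*$ and $\operatorname{co}$ denote norm closure, weak* closure and convex hull. As in [8], $\operatorname{ri}A$ is the interior of $A$ relative to its closed affine hull. A set is *proximinal* if each point of $X$ has a nearest point in it.

For a convex set $A\subseteq X$ and $z\in A$, for a proper convex function $g$ and $z\in\operatorname{dom}g$, and for $\varepsilon\ge0$, put

$$\mathrm N_A(z):=\{u\in X^*\mid\langle u,x-z\rangle\le0\ \ \forall x\in A\},$$

$$\partial_\varepsilon g(z):=\{u\in X^*\mid\langle u,x-z\rangle\le g(x)-g(z)+\varepsilon\ \ \forall x\in X\},\qquad\partial g:=\partial_0g .$$

The support function of $A\subseteq X^*$ is $\sigma_A(v):=\sup_{u\in A}\langle u,v\rangle$, with $\sigma_\emptyset=-\infty$. The polar of a cone $Q\subseteq X$ is $Q^\circ:=\{u\mid\langle u,v\rangle\le0\ \forall v\in Q\}$. The duality mapping is

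$$\mathrm J^*(u):=\{v\in X\mid\langle u,v\rangle=\|u\|^2=\|v\|^2\}.$$

A Hilbert space is identified with its dual, so that $\mathrm J^*$ is the identity.

The following facts are classical; see [18] for (i)–(iv), [5] for (v), and [14] for (vi).

**Lemma 2.1.**

(i) *A proper lsc convex function is the supremum of its continuous affine minorants.*

(ii) *For $A\subseteq X^*$, one has $u\in\operatorname{cl}^*\operatorname{co}A$ if and only if $\langle u,\cdot\rangle\le\sigma_A$ on $X$. If $C\subseteq X$ is convex and contains $0$, then $\sigma_{\mathrm N_C(0)}$ equals $0$ on $\operatorname{cl}(\mathbb R_+C)$ and $+\infty$ elsewhere.*

(iii) *If $g_1,g_2$ are proper and convex, and one of them is continuous at a point of $\operatorname{dom}g_1\cap\operatorname{dom}g_2$, then $\partial(g_1+g_2)=\partial g_1+\partial g_2$. Also, $\partial\mathrm d_\Omega(z)=\mathrm N_\Omega(z)\cap\mathbb B^*$ for $z\in\Omega$.*

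(iv) *If a convex function $g$ is finite and continuous at $z$, then $\lim_{t\downarrow0}(g(z+tv)-g(z))/t=\sigma_{\partial g(z)}(v)$ for each $v\in X$.*

(v) *If $p,q$ are real-valued convex functions on a convex set and $\max\{p,q\}\ge0$, then $tp+(1-t)q\ge0$ for some $t\in[0,1]$.*

(vi) *If $N$ is a closed convex cone in a Hilbert space, then $\alpha\mathbb B\subseteq(\alpha\mathbb B\cap N)+N^\circ$ for each $\alpha>0$.*

**Lemma 2.2** (Ekeland [4]). *Let $S\subseteq X$ be complete, let $p:S\to\mathbb R$ be lsc and bounded below, and let $x_0\in S$ and $\varepsilon>0$. Then there is $z\in S$ such that $p(z)\le p(x_0)$ and $p(z)\le p(s)+\varepsilon\|s-z\|$ for each $s\in S$.*

## 3. Weak sharp minima for a convex function

In this section $S$ is any nonempty closed convex set, and $g$ is a proper convex function that takes the constant value $\lambda\in\mathbb R$ on $S$. Consider the inequality

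$$\alpha\,\mathrm d_S(x)\le g(x)-\lambda.\tag{3.1}$$

**Definition 3.1.** We say that $g$ is

(a) *globally weak sharp with modulus $\alpha>0$* if (3.1) holds on $X$;

(b) *locally weak sharp at $x_0\in S$ with modulus $\alpha>0$* if (3.1) holds on a neighborhood of $x_0$;

(c) *boundedly weak sharp* if, for each $r>0$, there is $\alpha>0$ such that (3.1) holds on $r\mathbb B$.

We compare (3.1) with the following two inclusions at a point $z\in S$, of which the first implies the second:

$$\alpha\mathbb B^*\cap\mathrm N_S(z)\subseteq\partial g(z),\tag{3.2}$$

$$\alpha\mathbb B^*\cap\mathrm N_S(z)\subseteq\operatorname{cl}\big(\partial g(z)+[\mathrm J^*\mathrm N_S(z)]^\circ\big).\tag{3.3}$$

**Proposition 3.2.** *Let $\alpha>0$, $x_0\in S$ and $0<r\le+\infty$.*

(i) *If (3.1) holds on a neighborhood of $z\in S$, then (3.2) holds at $z$.*

(ii) *Suppose that either $S$ is complete and (3.2) holds on $S\cap\mathbb B(x_0,2r)$, or $S$ is proximinal and (3.3) holds on $S\cap\mathbb B(x_0,2r)$. Then (3.1) holds on $\mathbb B(x_0,r)$.*

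*Proof.* (i) Let $u\in\alpha\mathbb B^*\cap\mathrm N_S(z)$. For $x\in X$ and $s\in S$ we have $\langle u,x-z\rangle\le\langle u,x-s\rangle\le\alpha\|x-s\|$. Hence

$$\langle u,x-z\rangle\le\alpha\,\mathrm d_S(x)\le g(x)-g(z)$$

for $x$ near $z$. A local minimizer of the convex function $g-\langle u,\cdot\rangle$ is a global one, so $u\in\partial g(z)$.

(ii) Let $x\in\mathbb B(x_0,r)\setminus S$. Take any $\varepsilon\in(0,1)$ in the complete case, and $\varepsilon=0$ in the proximinal case. By Lemma 2.2 or by proximinality, there is $z\in S$ that satisfies $\|x-z\|\le\|x-x_0\|$ and minimizes $\|x-\cdot\|+\varepsilon\|\cdot-z\|$ over $S$. In particular, $z\in\mathbb B(x_0,2r)$.

The sum rule gives $a,b\in\mathbb B^*$ with $\langle a,x-z\rangle=\|x-z\|$ and $a+\varepsilon b\in\mathrm N_S(z)$. Put $u:=\alpha(a+\varepsilon b)/(1+\varepsilon)$. Then $u\in\alpha\mathbb B^*\cap\mathrm N_S(z)$ and

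$$\langle u,x-z\rangle\ge\alpha\,\frac{1-\varepsilon}{1+\varepsilon}\,\mathrm d_S(x).$$

In the complete case, (3.2) gives $\langle u,x-z\rangle\le g(x)-\lambda$, and we let $\varepsilon\downarrow0$.

In the proximinal case, $x-z\in\mathrm J^*(\|x-z\|a)\subseteq\mathrm J^*\mathrm N_S(z)$. Hence the closed set $\{w\in X^*\mid\langle w,x-z\rangle\le g(x)-\lambda\}$ contains the right side of (3.3). It therefore contains $u$, and (3.1) follows. □

**Theorem 3.3.** *For $\alpha>0$ and $z\in S$, let $P(\alpha,z)$ be a condition. Suppose that either $S$ is complete and $P(\alpha,z)$ is (3.2), or $S$ is proximinal and $(3.2)\Rightarrow P(\alpha,z)\Rightarrow(3.3)$ for all $\alpha$ and $z$. Then the following assertions hold.*

(i) *$g$ is globally weak sharp with modulus $\alpha$ if and only if $P(\alpha,z)$ holds for each $z\in S$.*

(ii) *$g$ is locally weak sharp at $x_0\in S$ with modulus $\alpha$ if and only if there is $r>0$ such that $P(\alpha,z)$ holds for each $z\in S\cap\mathbb B(x_0,r)$.*

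(iii) *$g$ is boundedly weak sharp if and only if, for each $r>0$, there is $\alpha>0$ such that $P(\alpha,z)$ holds for each $z\in S\cap r\mathbb B$.*

*Proof.* Fix $x_0\in S$. By Proposition 3.2, inequality (3.1) on $\mathbb B(x_0,2r)$ implies $P(\alpha,\cdot)$ on $S\cap\mathbb B(x_0,r)$, and $P(\alpha,\cdot)$ on $S\cap\mathbb B(x_0,2r)$ implies (3.1) on $\mathbb B(x_0,r)$. Take $r=+\infty$ for (i) and $r$ small for (ii). For (iii), note that the balls centered at $0$ may be replaced on both sides by the balls centered at $x_0$. □

## 4. Weak sharp minima for problem (1.1)

The global, local and bounded weak sharp minima properties of (1.1), as defined in [11], are the properties of Definition 3.1 for $g=\hat f$. It remains to compute $\partial\hat f$ on $S$.

### 4.1. The subdifferential of $\hat f$

For $z\in S$ and $\varepsilon\ge0$, let $Y_+^\varepsilon(z):=\{y\in Y\mid\phi_y(z)\ge-\varepsilon\}$. Define

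$$\begin{aligned}
A_\varepsilon(z)&:=\bigcup_{y\in Y_+^\varepsilon(z)}\big(\partial_\varepsilon f(z)+\partial_\varepsilon\phi_y(z)\big),\\
E(\varepsilon,z)&:=\operatorname{cl}^*\big(\operatorname{co}[A_\varepsilon(z)\cup\partial_\varepsilon f(z)]+\mathrm N_D(z)\big),\\
G(z)&:=\bigcap_{\varepsilon>0}\operatorname{cl}^*\Big(\operatorname{co}\bigcup_{y\in Y_+^\varepsilon(z)}\partial_\varepsilon\phi_y(z)+\mathrm N_{\operatorname{dom}\Phi}(z)\Big),\\
C(z)&:=\operatorname{cl}^*\operatorname{co}\bigcup_{y\in Y_+^0(z)}\partial\phi_y(z).
\end{aligned}\tag{4.1}$$

The next proposition is the main step. Its proof uses only that $f$ and the $\phi_y$ are proper, lsc and convex, and not the optimality of $z$.

**Proposition 4.1.** *Suppose that $\operatorname{ri}D\ne\emptyset$, and let $z\in D$ satisfy $\Phi(z)=0$. Then*

$$\partial(f+\Phi)(z)=\bigcap_{\varepsilon>0}\operatorname{cl}^*\big(\operatorname{co}A_\varepsilon(z)+\mathrm N_D(z)\big).\tag{4.2}$$

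*Proof.* We may assume that $z=0$ and $f(0)=0$. Put $h:=f+\Phi$. By the definitions, $A_\varepsilon(0)\subseteq\partial_{3\varepsilon}h(0)$. The latter set is convex, weak* closed and stable under addition of elements of $\mathrm N_D(0)$. This proves "$\supseteq$".

Conversely, fix $u\in\partial h(0)$ and $\varepsilon>0$, and let $\sigma$ be the support function of $A_\varepsilon(0)$. By Lemma 2.1(i), $h$ is the supremum of the functions $a+b$, where $a$ is a continuous affine minorant of $f$ and $b$ is one of some $\phi_y$. Note that $a(0)\le0$ and $b(0)\le\phi_y(0)\le0$. Let $x\in D$ and $0<t<1$. There are two cases.

- If $(a+b)(0)\ge-\varepsilon$, then $a(0)\ge-\varepsilon$ and $b(0)\ge-\varepsilon$. Hence $y\in Y_+^\varepsilon(0)$, and the linear parts of $a$ and $b$ lie in $\partial_\varepsilon f(0)$ and $\partial_\varepsilon\phi_y(0)$. Thus $(a+b)(tx)\le t\sigma(x)$.
- Otherwise, $(a+b)(tx)=t(a+b)(x)+(1-t)(a+b)(0)\le th(x)-(1-t)\varepsilon$.

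The first case does occur, since $h(0)=0$, so $A_\varepsilon(0)\neq\emptyset$. Taking the supremum over $a+b$ gives

$$\langle u,x\rangle\le\frac{h(tx)}t\le\max\Big\{\sigma(x),\ h(x)-\frac{1-t}t\,\varepsilon\Big\}.\tag{4.3}$$

Letting $t\downarrow0$, we get $\langle u,\cdot\rangle\le\sigma$ on $D$, and hence on the convex cone $Q:=\mathbb R_+D$.

To pass to $\operatorname{cl}Q$, fix $w\in\operatorname{ri}D$, and let $v\in\operatorname{cl}Q$ and $t>0$. For $k\in Q$ close enough to $v$, the point $w+(v-k)/t$ lies in $D$. Thus $v+tw=k+t\big(w+(v-k)/t\big)\in Q$, and

$$\langle u,v+tw\rangle\le\sigma(v+tw)\le\sigma(v)+t\sigma(w).$$

Since $\sigma(w)\le h(w)+3\varepsilon<+\infty$, letting $t\downarrow0$ gives $\langle u,v\rangle\le\sigma(v)$. By Lemma 2.1(ii), $\langle u,\cdot\rangle\le\sigma+\sigma_{\mathrm N_D(0)}$ on $X$, and so $u\in\operatorname{cl}^*(\operatorname{co}A_\varepsilon(0)+\mathrm N_D(0))$. □

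Three sets of hypotheses are considered in [11]. With each we associate a set $M(z)$, $z\in S$.

**(H1)** $\operatorname{ri}D\ne\emptyset$. Here
$$M(z):=\bigcap_{\varepsilon>0}E(\varepsilon,z).$$

**(H2)** $f$ or $\Phi$ is continuous at a point of $D$, and $\operatorname{ri}(\operatorname{dom}\Phi)\ne\emptyset$. Here
$$M(z):=\partial f(z)+\big([0,1]G(z)\cup\mathrm N_{\operatorname{dom}\Phi}(z)\big).$$

**(H3)** $f$ or $\Phi$ is continuous at a point of $D$; $Y$ is a compact space; $y\mapsto\phi_y(x)$ is upper semicontinuous for each $x\in X$; and each $\phi_y$ is continuous at every point of $S$. Here
$$M(z):=\partial f(z)+\big([0,1]C(z)\cup\{0\}\big).$$

We also write $K(z):=\mathrm N_\Omega(z)\cap\mathbb B^*$.

**Theorem 4.2.** *Under any one of (H1)–(H3), $\partial\hat f(z)=M(z)+K(z)$ for each $z\in S$.*

*Proof.* By Lemma 2.1(iii), it suffices to show that $\partial(f+\Phi_+)(z)=M(z)$. Under (H1), this is Proposition 4.1 for the family $\{\phi_y\}$ with the zero function adjoined.

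Under (H2) or (H3), the sum rule gives $\partial(f+\Phi_+)(z)=\partial f(z)+\partial\Phi_+(z)$. Put $H:=\partial\Phi(z)$ if $\Phi(z)=0$, and $H:=\emptyset$ if $\Phi(z)<0$. We claim that

$$\partial\Phi_+(z)=[0,1]H\cup\mathrm N_{\operatorname{dom}\Phi}(z).\tag{4.4}$$

Let $u\in X^*$ and $\ell:=\langle u,\cdot-z\rangle$. Apply Lemma 2.1(v) to $\Phi-\ell$ and $-\ell$. It shows that $\ell\le\Phi_+$ if and only if $\ell\le t\Phi$ on $\operatorname{dom}\Phi$ for some $t\in[0,1]$. For $t=0$, this says that $u\in\mathrm N_{\operatorname{dom}\Phi}(z)$. For $t>0$, it forces $\Phi(z)=0$ and says that $u\in tH$. This proves (4.4).

Under (H2) we have $H=G(z)$. If $\Phi(z)=0$, this is Proposition 4.1 with $f=0$. If $\Phi(z)<0$, both sets are empty.

Under (H3) we use the classical compactness argument (cf. [18, Theorem 2.4.18]). Clearly $C(z)\subseteq H$. Fix $v\in X$ and a real number $c>\sigma_{C(z)}(v)$. Since $\phi_y(z)\le0$, the quotient $\phi_y(z+tv)/t$ is nondecreasing in $t>0$. As $t\downarrow0$, it tends to $-\infty$ if $\phi_y(z)<0$, and to $\sigma_{\partial\phi_y(z)}(v)<c$ if $\phi_y(z)=0$.

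The open sets $\{y\mid\phi_y(z+tv)<ct\}$ therefore grow as $t$ decreases, and they cover $Y$. By compactness, $\Phi(z+tv)\le ct$ for some $t>0$. It follows that $\langle u,v\rangle\le c$ for $u\in H$, and that $\langle u,v\rangle\le0$ for $u\in\mathrm N_{\operatorname{dom}\Phi}(z)$. As $v$ and $c$ are arbitrary, $H=C(z)$ and $\mathrm N_{\operatorname{dom}\Phi}(z)=\{0\}$. □

### 4.2. The characterizations

For $\alpha>0$ and $z\in S$, consider the inclusions

$$\alpha\mathbb B^*\cap\mathrm N_S(z)\subseteq M(z)+K(z),\tag{4.5}$$

$$\alpha\mathbb B^*\cap\mathrm N_S(z)\subseteq M(z)+[\mathrm J^*\mathrm N_S(z)]^\circ+K(z).\tag{4.6}$$

When $X$ is a Hilbert space, consider also

$$\alpha\mathbb B\subseteq M(z)+[\mathrm N_S(z)]^\circ+K(z),\tag{4.7}$$

$$\alpha\mathbb B\subseteq\operatorname{cl}\big(M(z)+[\mathrm N_S(z)]^\circ\big)+K(z),\tag{4.8}$$

$$\hat\alpha\mathbb B\subseteq M(z)+[\mathrm N_S(z)]^\circ+K(z)\quad\forall\hat\alpha\in(0,\alpha),\tag{4.9}$$

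$$\hat\alpha\mathbb B\cap\mathrm N_S(z)\subseteq M(z)+[\mathrm N_S(z)]^\circ+K(z)\quad\forall\hat\alpha\in(0,\alpha).\tag{4.10}$$

**Theorem 4.3.** *Assume one of (H1)–(H3), with the corresponding set $M(z)$. Let $P(\alpha,z)$ be chosen in one of the following ways:*

(I) *inclusion (4.5), if $S$ is complete or proximinal;*

(II) *inclusion (4.6), if $S$ is proximinal;*

(III) *any one of (4.7)–(4.10), if $X$ is a Hilbert space.*

*Then the following assertions hold.*

(i) *Problem (1.1) has global weak sharp minima with modulus $\alpha$ if and only if $P(\alpha,z)$ holds for each $z\in S$.*

(ii) *It has a local weak sharp minimum at $x_0\in S$ with modulus $\alpha$ if and only if there is $r>0$ such that $P(\alpha,z)$ holds for each $z\in S\cap\mathbb B(x_0,r)$.*

(iii) *It has boundedly weak sharp minima if and only if, for each $r>0$, there is $\alpha>0$ such that $P(\alpha,z)$ holds for each $z\in S\cap r\mathbb B$.*

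*For (4.5) and (4.6), the "only if" parts need no assumption on $S$.*

*Proof.* We apply Theorem 3.3 to $g=\hat f$. By Theorem 4.2, (4.5) is (3.2), and clearly $(4.5)\Rightarrow(4.6)\Rightarrow(3.3)$. This settles (I) and (II). The last sentence follows from Proposition 3.2(i).

In a Hilbert space, $S$ is proximinal and $\mathrm J^*$ is the identity. Lemma 2.1(vi) gives $(4.5)\Rightarrow(4.7)$. Moreover,

$$(4.7)\Rightarrow(4.8)\Rightarrow(3.3)\qquad\text{and}\qquad(4.7)\Rightarrow(4.9)\Rightarrow(4.10)\Rightarrow(3.3).$$

The last implication holds because each $u\in\alpha\mathbb B\cap\mathrm N_S(z)$ is the limit of $tu$ as $t\uparrow1$. This settles (III). □

**Remark 4.4.** Assertions (i), (ii) and (iii) correspond to Theorems 4.8, 4.9 and 4.10 of [11]. Under (H1), (H2) and (H3), our inclusions include [11, (4.27)–(4.30)], [11, (4.31)–(4.34)] and [11, (4.35)–(4.38)], respectively, with the brackets read as in [11, (4.16) and (4.33)]. Inclusion (4.7) gives [11, (4.39)] and its two variants.

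The term $\{0\}$ in (H3) only records the convention $[0,1]\emptyset=\{0\}$. The term $\mathrm N_{\operatorname{dom}\Phi}(z)$ adjoined in (H2) is absent from [11], and it is needed. Take $X=\Omega=\mathbb R$, $f=0$, and one constraint equal to $-1$ on $(-\infty,0]$ and to $+\infty$ elsewhere. Then (H2) holds, $S=(-\infty,0]$, and (1.2) holds for every $\alpha$. But $G(0)=\emptyset$, so without this term the right side of (4.5) at $z=0$ is at most $\{0\}$, while the left side is $[0,\alpha]$.

### 4.3. The assumption on the solution set

**Example 4.5.** Let $X$ be the space of finitely supported real sequences with the $\ell^2$ norm. Its dual is $\ell^2$. Let $e_n$ be the unit vectors, and put

$$q(x):=\sum_{n\ge1}(2^nx_n^2-2x_n)=\sum_{n\ge1}2^n(x_n-2^{-n})^2-1,\qquad S:=\{x\in X\mid q(x)\le0\}.$$

The function $q$ is finite. By the second expression it is a supremum of continuous convex functions, so $S$ is closed and convex. Also $0\in S$, and

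$$q(x+se_n)=q(x)+2^ns^2-2s\quad\text{whenever }x_n=0.\tag{4.11}$$

We claim that $\mathrm N_S(z)=\{0\}$ for each $z\in S$. Let $u\in\mathrm N_S(z)$ and $v\in X$, and put $m:=\max\{q(z+v),1\}$. By convexity, $q(z+tv)\le tm$ for $t\in[0,1]$. For $n$ beyond the supports of $z$ and $v$, (4.11) gives

$$q\big(z+2^{-n}(v/m+e_n)\big)=q(z+2^{-n}v/m)-2^{-n}\le0 .$$

Hence $\langle u,v\rangle/m+u_n\le0$. Since $u_n\to0$, we get $\langle u,v\rangle\le0$. As $v$ is arbitrary, $u=0$.

Now consider (1.1) with $f=0$, $\Omega=X$ and the single constraint $\phi=\mathrm d_S^2$. Its solution set is $S$, and $\hat f=\mathrm d_S^2$. All of (H1)–(H3) hold. Inclusion (4.5) holds for every $\alpha>0$ and every $z\in S$, because its left side is $\{0\}$ and $0\in\partial\hat f(z)$.

However, let $x_0\in S$ and $0<s<\alpha$. By (4.11), $x:=x_0+se_n\notin S$ for large $n$. Then $0<\mathrm d_S(x)\le s$, and so $\hat f(x)<\alpha\,\mathrm d_S(x)$. Since $s$ can be arbitrarily small, the problem has none of the three weak sharp minima properties.

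Thus (ii) does not imply (i) in [11, Theorems 4.8–4.10]. Together with Theorem 4.3, this proves Theorem 1.1.

**Remark 4.6.** For a nonempty closed convex set $S$ in any normed space, put

$$\rho_S(x):=\sup\{\langle u,x-z\rangle\mid z\in S,\ u\in\mathbb B^*\cap\mathrm N_S(z)\}.$$

This function is convex and $1$-Lipschitz, and $0\le\rho_S\le\mathrm d_S$. Under any of (H1)–(H3), Theorem 4.2 shows that (4.5) holds on all of $S$ if and only if $\alpha\rho_S\le\hat f-\lambda$ on $X$. Hence the global characterization by (4.5) is valid whenever $\rho_S=\mathrm d_S$.

Conversely, suppose that $\rho_S\neq\mathrm d_S$. The problem with $f=0$, $\Omega=X$ and the single constraint $(\rho_S+\mathrm d_S)/2$ has solution set $S$. With $\alpha=1$, it satisfies (4.5) on $S$ but violates (1.2). So the global characterization holds for all such problems with solution set $S$ *exactly* when $\rho_S=\mathrm d_S$.

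This identity is the dual form of the tangent cone formula [11, Lemma 2.1(iii)], which is quoted there for all closed convex sets in normed spaces. That is the step which fails: in Example 4.5, $\rho_S=0$.

## References

[1] J. M. Borwein and D. W. Tingley, On supportless convex sets, Proc. Amer. Math. Soc., 94 (1985), pp. 471–476.

[2] J. V. Burke and S. Deng, Weak sharp minima revisited, Part I: Basic theory, Control Cybern., 31 (2002), pp. 439–469.

[3] S. Caro and A. Hantoute, Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions, arXiv:2602.12821, 2026.

[4] I. Ekeland, On the variational principle, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[5] K. Fan, I. Glicksberg, and A. J. Hoffman, Systems of inequalities involving convex functions, Proc. Amer. Math. Soc., 8 (1957), pp. 617–622.

[6] V. P. Fonf, On supportless convex sets in incomplete normed spaces, Proc. Amer. Math. Soc., 120 (1994), pp. 1173–1176.

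[7] A. Hantoute and M. A. López, A complete characterization of the subdifferential set of the supremum of an arbitrary family of convex functions, J. Convex Anal., 15 (2008), pp. 831–858.

[8] A. Hantoute, M. A. López, and C. Zălinescu, Subdifferential calculus rules in convex analysis: A unifying approach via pointwise supremum functions, SIAM J. Optim., 19 (2008), pp. 863–882.

[9] A. D. Ioffe, A note on subdifferentials of pointwise suprema, TOP, 20 (2012), pp. 456–466.

[10] V. L. Klee, Extremal structure of convex sets. II, Math. Z., 69 (1958), pp. 90–104.

[11] C. Li, L. Meng, L. Peng, Y. Hu, and J.-C. Yao, Weak sharp minima for convex infinite optimization problems in normed linear spaces, SIAM J. Optim., 28 (2018), pp. 1999–2021.

[12] C. Li and K. F. Ng, Subdifferential calculus rules for supremum functions in convex analysis, SIAM J. Optim., 21 (2011), pp. 782–797.

[13] M. A. López and M. Volle, On the subdifferential of the supremum of an arbitrary family of extended real-valued functions, RACSAM, 105 (2011), pp. 3–21.

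[14] J.-J. Moreau, Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires, C. R. Acad. Sci. Paris, 255 (1962), pp. 238–240.

[15] K. F. Ng and W. H. Yang, Regularities and their relations to error bounds, Math. Program., 99 (2004), pp. 521–538.

[16] P. Pérez-Aros, Formulae for the conjugate and the subdifferential of the supremum function, arXiv:1712.09318, 2017.

[17] G. Wachsmuth, A convex, finite and lower semicontinuous function with empty subdifferential, arXiv:2409.18650, 2024.

[18] C. Zălinescu, Convex Analysis in General Vector Spaces, World Scientific, 2002.

[19] X. Y. Zheng and K. F. Ng, Metric subregularity for nonclosed convex multifunctions in normed spaces, ESAIM Control Optim. Calc. Var., 16 (2010), pp. 601–617.

[20] X. Y. Zheng and X. Q. Yang, Global weak sharp minima for convex (semi-)infinite optimization problems, J. Math. Anal. Appl., 348 (2008), pp. 1021–1028.
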